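\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,cite}

\begin{document}

\title{A Short Proof of the Stability Criterion for a DC Grid with
Virtual Inertia and a Constant Power Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Virtual inertia changes the bus capacitance that a DC grid needs to supply a
constant power load (CPL). For an ideal model with one source and one CPL, Tu,
Yu, and Lukic found a closed-form threshold $C_0$: below the power transfer
limit, the high-voltage equilibrium is locally stable for $C>C_0$ and unstable
for $C<C_0$. In this paper, we prove their criterion by evaluating the
characteristic polynomial at zero and at the trace of the Jacobian for $C=C_0$.
The second value is a negative multiple of $C-C_0$, and both parts of the
criterion follow from the intermediate value theorem. The Routh--Hurwitz
criterion is not used. We also settle the power transfer limit itself, which the
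original statement does not exclude: there, the equilibrium is unstable for
every capacitance.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} constant power load (CPL) draws more current when its voltage
falls, and can therefore destabilize a DC grid. In \cite{kwasinski} and
\cite{tahim}, a sufficiently large bus capacitance is shown to counter this
effect. In \cite{wu}, the droop signal is passed through a low-pass filter (LPF)
to give the source virtual inertia. In \cite{guo}, the effect of such a filter
on stability with CPLs is studied numerically.

In \cite{tu}, Tu, Yu, and Lukic obtain the exact capacitance threshold $C_0$ for
one source with virtual inertia feeding one CPL. Their proof, the only one we
know of in the literature, turns three Routh--Hurwitz inequalities into
conditions involving four critical capacitances. These are then compared, with
one comparison requiring a derivative estimate on two intervals and a change of
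variable.

In this paper, we give a direct proof of their criterion. The idea is to compare
one real eigenvalue with the trace of the Jacobian \emph{at the threshold}. This
fixes the sign of the sum of the other two eigenvalues, which decides stability.
Evaluating a characteristic cubic at its own trace is classical: it is the
third-order case of Orlando's formula \cite[Ch.~XV]{gantmacher}. The
simplification here comes from holding the evaluation point fixed while $C$
varies.

Section~\ref{model} recalls the model. Section~\ref{stability} proves the
criterion and treats the two extreme loads. Section~\ref{comparison} compares
the proof with the Routh--Hurwitz approach, and Section~\ref{conclusion}
summarizes the results.

\section{DC System Model with Virtual Inertia}\label{model}

The system studied in \cite{tu} is
\begin{subequations}\label{system}
\begin{align}
\dot v_\mathrm{ref} &= \omega\,(V_\mathrm{n}-v_\mathrm{ref}-Ki),\\
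L\dot i &= v_\mathrm{ref}-v, \label{sysL}\\
C\dot v &= i-P/v. \label{sysC}
\end{align}
\end{subequations}
Its states are the source voltage $v_\mathrm{ref}$, the inductor current $i$,
and the bus voltage $v>0$. The nominal voltage $V_\mathrm{n}$, droop gain $K$,
LPF bandwidth $\omega$, inductance $L$, and capacitance $C$ are arbitrary
positive numbers. For a CPL power
$0\le P\le P_\mathrm{max}=V_\mathrm{n}^2/(4K)$, the high-voltage equilibrium is
\begin{equation}\label{equilibrium}
v_\mathrm{ref}=v=V_\mathrm{e}
=\frac{V_\mathrm{n}+\sqrt{V_\mathrm{n}^2-4PK}}{2},\quad
i=\frac{P}{V_\mathrm{e}}.
\end{equation}

Until Section~\ref{extreme}, we take $0<P<P_\mathrm{max}$. Then
$V_\mathrm{e}^2>V_\mathrm{n}^2/4>PK$, so
\begin{equation}\label{R}
R:=V_\mathrm{e}^2/P>K.
\end{equation}
In \cite{tu}, $\omega$ and $R$ are denoted by $\omega_\mathrm{f}$ and
$R_\mathrm{e}$.

\section{Stability Analysis}\label{stability}

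\subsection{Linearization}

We use Lyapunov's indirect method \cite[Thm.~4.7]{khalil}: an equilibrium of a
continuously differentiable vector field is locally asymptotically stable if all
eigenvalues of its Jacobian have negative real parts, and unstable if some
eigenvalue has a positive real part. The Jacobian of \eqref{system} at
\eqref{equilibrium} is
\begin{equation}
J=\begin{bmatrix}
-\omega & -\omega K & 0\\
1/L & 0 & -1/L\\
0 & 1/C & 1/(RC)
\end{bmatrix}.
\end{equation}
Its eigenvalues $\lambda_1,\lambda_2,\lambda_3$ are the roots of
$\chi(\lambda)=LC\det(\lambda I-J)$. Expanding along the last row gives
\begin{equation}\label{chi}
\begin{aligned}
\chi(\lambda)&=(C\lambda-1/R)\,q(\lambda)+\lambda+\omega,\\
q(\lambda)&=L\lambda(\lambda+\omega)+K\omega.
\end{aligned}
\end{equation}
We need two facts. First, the trace
\begin{equation}\label{trace}
\theta(C):=\lambda_1+\lambda_2+\lambda_3=1/(RC)-\omega
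\end{equation}
is strictly decreasing in $C$. Second, by \eqref{R},
\begin{equation}\label{product}
-LC\,\lambda_1\lambda_2\lambda_3=\chi(0)=\omega\,(1-K/R)>0.
\end{equation}

\subsection{Stability Criterion and Its Proof}

The threshold found in \cite{tu} is
\begin{equation}\label{C0}
C_0=\frac{L+\sqrt D}{2KR},\quad
D=L^2-4K\Big(\frac{L}{\omega}-\frac{R}{\omega^2}\Big).
\end{equation}
Since $D=(2K/\omega-L)^2+4K(R-K)/\omega^2$, inequality \eqref{R} gives $D>0$
and $\sqrt D>2K/\omega-L$. Hence $RC_0>1/\omega$, that is,
\begin{equation}\label{sigma}
\sigma:=\theta(C_0)<0.
\end{equation}

\vspace{3pt}
\textbf{Stability Criterion} \cite{tu}\textbf{.}
\textit{Let $0<P<P_\mathrm{max}$. Then the equilibrium \eqref{equilibrium} is}
\begin{enumerate}
\item \textit{locally asymptotically stable if $C>C_0$;}
\item \textit{unstable if $C<C_0$.}
\end{enumerate}

\begin{proof}
Put $T=RC_0$, so that $\sigma+\omega=1/T$. Squaring $2KT-L=\sqrt D$ gives
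$KT^2-LT+L/\omega=R/\omega^2$. Multiplying by $\omega/T^2$, we get
\[
q(\sigma)=K\omega-\frac{L\omega}{T}+\frac{L}{T^2}=\frac{R}{\omega T^2}>0.
\]
Thus $\sigma+\omega=\omega C_0\,q(\sigma)$. Since
$\omega C_0-1/R=-C_0\sigma$, equation \eqref{chi} yields
\begin{equation}\label{key}
\boxed{\chi(\sigma)=(C-C_0)\,\sigma\,q(\sigma).}
\end{equation}
By \eqref{sigma}, $\chi(\sigma)$ has the sign of $C_0-C$.

1) If $C>C_0$, then $\chi(\sigma)<0<\chi(0)$, so $\chi$ has a real root
$\lambda_1\in(\sigma,0)$. The other two roots satisfy
\[
\lambda_2+\lambda_3=\theta(C)-\lambda_1<\theta(C)-\theta(C_0)<0,
\]
and $\lambda_2\lambda_3>0$ by \eqref{product}. Being real or complex conjugate,
they both have negative real parts.

2) If $C<C_0$, then $\chi(\sigma)>0$, while $\chi(\lambda)\to-\infty$ as
$\lambda\to-\infty$. So $\chi$ has a real root $\lambda_1<\sigma$, and
\[
\lambda_2+\lambda_3=\theta(C)-\lambda_1>\theta(C)-\theta(C_0)>0.
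\]
Hence $\lambda_2$ or $\lambda_3$ has a positive real part.
\end{proof}

The last inequality also bounds the growth rate from below. For $C<C_0$, some
eigenvalue has real part larger than $(1/C-1/C_0)/(2R)$.

\subsection{Zero Load and Maximum Load}\label{extreme}

The two remaining values of $P$ are degenerate, and we treat them separately.

\textbf{Zero Load}: As $P\to0$, we have $R\to\infty$ and $C_0\to0$. At $P=0$,
equations \eqref{chi}--\eqref{product} hold with $1/R$ replaced by $0$. Since
$\chi(-\omega)=-CK\omega^2<0<\chi(0)$, there is a root
$\lambda_1\in(-\omega,0)$. Then $\lambda_2+\lambda_3=-\omega-\lambda_1<0$ and
$\lambda_2\lambda_3>0$. The equilibrium is asymptotically stable for every
$C>0$, in agreement with the criterion.

\textbf{Maximum Load}: The analysis in \cite{tu} allows $P=P_\mathrm{max}$,
where $R=K$. In that case $\chi(0)=0$, so $J$ has a zero eigenvalue. The
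inequalities listed in \cite[Eq.~(12)]{tu} miss it because they omit the
positivity of the constant coefficient. The next result shows that part 2) of the
criterion remains true at this load, whereas part 1) is false. The exclusion of
$P_\mathrm{max}$ from part 1) is therefore necessary. The same loss of stability
at merging equilibria is known for a scalar voltage model \cite{matveev}.

We use LaSalle's invariance principle \cite[Thm.~4.4]{khalil} in the following
form. If $W$ is continuously differentiable and $\dot W\le0$, then any solution
that stays in a compact subset of the state space approaches the largest
invariant subset of $\{\dot W=0\}$.

\vspace{3pt}
\textbf{Instability at Maximum Load.}
\textit{If $P=P_\mathrm{max}$, the equilibrium \eqref{equilibrium} is unstable
for every $C>0$.}

\begin{proof}
Here $V_\mathrm{n}=2V_\mathrm{e}$ and $KP=V_\mathrm{e}^2$. Along \eqref{system},
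the linear function $W=v_\mathrm{ref}/\omega+Li+KCv$ satisfies
\[
\dot W=V_\mathrm{n}-v-KP/v=-(v-V_\mathrm{e})^2/v\le0.
\]
By \eqref{sysC} and then \eqref{sysL}, the only solution with
$v\equiv V_\mathrm{e}$ is the equilibrium. If the equilibrium were stable, every
solution starting close enough to it would stay in a compact subset of
$\{v>0\}$, and hence converge to it by LaSalle's principle. But there are
arbitrarily close initial states at which $W$ is below its equilibrium value.
Since $W$ cannot increase, their solutions do not converge to the equilibrium,
a contradiction.
\end{proof}

\section{Comparison and Example}\label{comparison}

\subsection{Comparison with the Routh--Hurwitz Approach}

Let $0<P<P_\mathrm{max}$ and write
$\chi(\lambda)/(LC)=\lambda^3+a_2\lambda^2+a_1\lambda+a_0$. The proof in
\cite{tu} can be shortened by a textbook observation: since $a_0>0$, the
condition $a_1>0$ follows from $a_2>0$ and $a_2a_1>a_0$. This removes the
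derivative estimate, so it is the shortened proof that we compare with.

That proof still relies on the Routh--Hurwitz criterion for cubics and on
computing $a_2a_1-a_0$. The numerator of this expression is quadratic in $C$,
and its second root $C_0^-$ is not a stability boundary. The range $C<C_0$ must
then be split, with the condition $a_2>0$ ruling out $C\le C_0^-$. Finally, a
failed Routh--Hurwitz test gives only an eigenvalue with nonnegative real part.
A further step is needed to conclude that \eqref{system} is unstable.

Our proof needs none of these steps. The reason can be seen from the identity
\begin{equation}
a_2a_1-a_0=-\chi(\theta(C))/(LC).
\end{equation}
The Routh--Hurwitz test evaluates $\chi$ at a point that moves with $C$, which
creates the second root. At the fixed point $\theta(C_0)$, the value \eqref{key}
is affine in $C$ and changes sign once. Beyond the linearization and the
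quadratic equation for $C_0$, the two proofs share only inequality
\eqref{sigma}, whose non-strict form appears in \cite[Eq.~(18)]{tu}.

\subsection{An Exact Example}

In normalized units, take $V_\mathrm{n}=3$, $P=2$, $K=\omega=1$, and $L=7/2$.
Then $R=2$, $C_0=3/2$, $\sigma=-2/3$, and $q(\sigma)=2/9$. The expression
$a_2a_1-a_0$ has the sign of $(C-1/4)(C-3/2)$, so it is positive both on the
stable range $C>3/2$ and on the unstable range $C<1/4$. In contrast,
\[
\chi(\sigma)=\Big(-\frac{2C}{3}-\frac12\Big)\frac29+\frac13
=\frac{4}{27}\Big(\frac32-C\Big)
\]
changes sign only at the threshold. At $C=3/2$, we have
$\chi(\lambda)=(3\lambda+2)(7\lambda^2+1)/4$, whose roots are $\sigma$ and a
purely imaginary pair.

\section{Conclusion}\label{conclusion}

For loads below the power transfer limit, the criterion of Tu, Yu, and Lukic
follows from the single identity \eqref{key}. It places a real eigenvalue on one
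side of $\theta(C_0)$, while the trace lies on the other side, and so determines
the sign of the sum of the remaining eigenvalues. At the power transfer limit, a
linear function of the state shows that no capacitance makes the equilibrium
stable.

\begin{thebibliography}{9}

\bibitem{kwasinski}
A.~Kwasinski and C.~N. Onwuchekwa, ``Dynamic behavior and stabilization of DC
microgrids with instantaneous constant-power loads,'' \emph{IEEE Trans. Power
Electron.}, vol.~26, no.~3, pp.~822--834, 2011.

\bibitem{tahim}
A.~P.~N. Tahim, D.~J. Pagano, E.~Lenz, and V.~Stramosk, ``Modeling and stability
analysis of islanded DC microgrids under droop control,'' \emph{IEEE Trans.
Power Electron.}, vol.~30, no.~8, pp.~4597--4607, 2015.

\bibitem{wu}
D.~Wu, F.~Tang, T.~Dragicevic, J.~M. Guerrero, and J.~C. Vasquez, ``Coordinated
control based on bus-signaling and virtual inertia for islanded DC microgrids,''
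\emph{IEEE Trans. Smart Grid}, vol.~6, no.~6, pp.~2627--2638, 2015.

\bibitem{guo}
L.~Guo, S.~Zhang, X.~Li, Y.~W. Li, C.~Wang, and Y.~Feng, ``Stability analysis
and damping enhancement based on frequency-dependent virtual impedance for DC
microgrids,'' \emph{IEEE J. Emerg. Sel. Topics Power Electron.}, vol.~5, no.~1,
pp.~338--350, 2017.

\bibitem{tu}
H.~Tu, H.~Yu, and S.~Lukic, ``Impact of virtual inertia on DC grid stability
with constant power loads,'' arXiv:2211.04242, 2022.

\bibitem{gantmacher}
F.~R. Gantmacher, \emph{The Theory of Matrices}, vol.~2. New York: Chelsea,
1959.

\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Upper Saddle River, NJ: Prentice
Hall, 2002.

\bibitem{matveev}
A.~S. Matveev, J.~E. Machado, R.~Ortega, J.~Schiffer, and A.~Pyrkin, ``On the
existence and long-term stability of voltage equilibria in power systems with
constant power loads,'' arXiv:1809.08127, 2018.

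\end{thebibliography}
\end{document}
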